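# Consensus and Convergence Analysis of Decentralized SGD: A Square-Root Law for I.I.D. Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization bounds for decentralized SGD (D-SGD) often assume that all agents sample from one distribution, while the optimization bounds combined with them ignore this assumption. We ask how much it helps optimization. For convex Lipschitz losses, it replaces the network factor in the number of rounds by its square root. With an arbitrary allocation of the data, the factor is $\chi^2$, where $\chi$ is a Poincaré constant of the network and $\chi^2$ is at most the inverse spectral gap. With i.i.d. data and moderately large local datasets, the factor is $\chi$. On a ring of $m$ agents, this reduces $m^2$ to $m$. We prove a matching lower bound for every network with symmetric lazy weights, every non-increasing step-size schedule and every weighted average of the iterates, however large the local datasets are. We also improve the fast rate for smooth losses. The upper bounds compare D-SGD with a trajectory that does not depend on who holds which example. The lower bound makes i.i.d. agents simulate heterogeneous ones.

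## 1. Introduction

In D-SGD, each of $m$ agents holds $n$ examples and combines stochastic gradient steps with averaging over a communication graph. The cost of a sparse graph is usually measured by its spectral gap $\gamma$. Suppose the loss is convex and $G$-Lipschitz, with a minimizer within distance $D$ of the initial point. The classical analysis then needs $O(\gamma^{-1}G^2D^2/\epsilon^2)$ rounds to reach optimization error $\epsilon$ (Nedić et al., 2018). We call the multiplier of $G^2D^2/\epsilon^2$ the *network factor*.

Zeng and Lei (2025) bound the excess risk of D-SGD by adding a generalization bound to an optimization bound. The first uses the assumption that all $mn$ examples are i.i.d. The second never does, so it treats an i.i.d. sample like one that an adversary has distributed among the agents. This suggests a question.

*What is the network factor of D-SGD when the data are i.i.d.?*

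There are two natural guesses. For large $n$ the local empirical risks resemble each other, so the factor might be a constant, as it is when they coincide. On the other hand, uniform convergence fails in high dimension and each agent reuses its examples many times, so the assumption might give nothing. Both guesses are wrong. We make the following contributions.

- We bound the consensus error for i.i.d. data with no assumption on gradient dissimilarity or dimension. For Lipschitz losses, the resulting network factor is $O(\chi\sqrt{1+K/(mn)})$, where $\chi\le\gamma^{-1/2}$ and $K$ is Kemeny's constant.
- We prove that a factor of order $\chi$ is necessary on each network, for every $n$ and every non-increasing schedule. This answers the question whenever $n\gtrsim K/m$. For constant step sizes and every $n$, the worst factor among networks with gap $\gamma$ has order $\gamma^{-1/2}+\gamma^{-1}n^{-1/2}$.
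- For $n\gtrsim K/m$, we improve the interpolation rate for smooth losses from $1/(\gamma T)$ to $1/(\sqrt\gamma\,T)$. We also reach the minimax excess risk for Lipschitz losses in $O((mn)^2)$ rounds.

Section 2 reviews earlier work and Section 3 gives the setting and the consensus bound. Sections 4 and 5 treat smooth and nonsmooth losses, and Section 6 concludes. All proofs are in the appendices.

## 2. Related Work

### 2.1. Algorithmic Stability

The stability of D-SGD was studied by Richards and Rebeschini (2020), Le Bars et al. (2024), Zeng and Lei (2025) and Wang et al. (2026), among others. For nonsmooth losses, Bassily et al. (2020) used the monotonicity of subgradients to compare two runs of SGD. Amir et al. (2022) compared gradient descent on a sample with gradient descent on the population in the same way. Our consensus bound builds on this argument.

Our main lower bound borrows two devices from work on overfitting in convex optimization. One is to provide exponentially many directions, of which the sample selects one (Feldman, 2016; Amir et al., 2021). The other is to store the sample in the iterate and decode it with a maximum of affine functions (Schliserman et al., 2024; Livni, 2024; Vansover-Hager et al., 2025). Those papers concern a single machine.

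### 2.2. Decentralized SGD

The distributed subgradient method is due to Nedić and Ozdaglar (2009). The factor $\gamma^{-1}$ appears in Nedić et al. (2018) and, for dual averaging, in Duchi et al. (2012). Olshevsky (2022) showed that step sizes decaying faster than $t^{-1/2}$ remove the network dependence asymptotically, at the price of a slower rate. Wu et al. (2026) studied the last iterate under cooldown schedules. Primal-dual methods can be faster (Scaman et al., 2018), and our lower bounds concern D-SGD only.

The closest work is Neglia et al. (2020), who argue that a random partition weakens the effect of the topology on the subgradient method. Their bound multiplies $\gamma^{-1}$ by assumed bounds on the variability of the subgradients along the trajectory. For least squares, Richards and Rebeschini (2019) exploit i.i.d. data by comparing with single-machine gradient descent. We use the same comparator for general convex losses. For smooth losses, Koloskova et al. (2020), Vogels et al. (2022) and Takezawa et al. (2026) refine the dependence on the network when the local objectives are identical or have small dissimilarity.

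## 3. Problem Setup

Agent $k\in[m]$ holds a dataset $S_k$ of size $n$, where $m\ge2$. Unless stated otherwise, the $N=mn$ examples in $S=(S_1,\dots,S_m)$ are drawn independently from a distribution $\mathbb P$. The loss $\ell(\cdot;z):\mathbb R^d\to\mathbb R_+$ is convex, and $\nabla\ell(\theta;z)$ is a fixed measurable choice of subgradient. Write
$$R(\theta)=\mathbb E_z[\ell(\theta;z)],\qquad R_{S_k}(\theta)=\frac1n\sum_{z\in S_k}\ell(\theta;z),\qquad R_S=\frac1m\sum_{k}R_{S_k}.$$
We define $\nabla R_{S_k}$ and $\nabla R_S$ by averaging $\nabla\ell$. A *$(G,D)$-problem* is a pair $(\ell,\mathbb P)$, in any dimension, such that $\ell$ is $G$-Lipschitz and $R$ has a minimizer $\theta^*$ with $\|\theta^*\|\le D$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants.

### 3.1. Decentralized SGD

All agents start at $\theta_k^0=0$. In round $t$, each agent $k$ independently draws $z_k^t$ uniformly from $S_k$ and sets
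$$\theta_k^{t+1}=\sum_{l=1}^mW_{kl}\theta_l^t-\eta_t\nabla\ell(\theta_k^t;z_k^t).$$
Let $\Theta^t$ be the matrix with rows $\theta_k^t$. A bar denotes an average over agents, so $\bar\theta^t=\frac1m\sum_k\theta_k^t$.

**Assumption 3.1** (Mixing matrix). $W$ is symmetric and doubly stochastic, $W_{kk}\ge1/2$ for all $k$, and $\gamma:=1-\lambda_2(W)>0$.

This assumption holds throughout. The condition on the diagonal can be enforced by passing to $(I+W)/2$, which halves $\gamma$. The quantity $1-\lambda$ of Zeng and Lei (2025) lies in $[\gamma,2\gamma]$.

Let $Q=I-W$, so that $0\preceq Q\preceq I$, and let $Q^+$ be its pseudoinverse. For matrices $X,Y$ with rows $x_k,y_k$, put $\langle X,Y\rangle_m=\frac1m\sum_k\langle x_k,y_k\rangle$, with norm $\|\cdot\|_m$. Define
$$\mathcal E(X)=\langle X,QX\rangle_m=\frac1{2m}\sum_{k,l}W_{kl}\|x_k-x_l\|^2,\qquad \operatorname{dev}(X)=\frac1m\sum_k\|x_k-\bar x\|.$$

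**Definition 3.2** (Network parameters). Let
$$\chi=\max\{\operatorname{dev}(X):\mathcal E(X)\le1\},\qquad K=\operatorname{tr}Q^+,\qquad\kappa=1+K/N.$$
The maximum is over rows of any dimension. It is attained, since dimension $m$ suffices.

**Lemma 3.3.** *We have $1\le\chi\le\gamma^{-1/2}$ and $\kappa\le1+1/(\gamma n)$. If $W$ is vertex-transitive, then $\chi=\gamma^{-1/2}$.*

### 3.2. Stability and Consensus

Consider subgradient descent on the pooled data, given by $u^0=0$ and $u^{t+1}=u^t-\eta_t\nabla R_S(u^t)$. Set
$$\tau_t^2=\mathbb E\Big[\frac1m\sum_k\|\nabla\ell(\theta_k^t;z_k^t)\|^2\Big],\qquad\sigma_t^2=\mathbb E\Big[\frac1N\sum_{z\in S}\|\nabla\ell(u^t;z)\|^2\Big].$$
The following theorem, proved in Section A, underlies our upper bounds for i.i.d. data.

**Theorem 3.4** (Consensus bound). *For any positive step sizes,*
$$\frac1m\sum_k\mathbb E\|\theta_k^T-u^T\|^2+\frac14\sum_{t=0}^{T-1}\mathbb E[\mathcal E(\Theta^t)]\le\sum_{t=0}^{T-1}\eta_t^2\Big(6\tau_t^2+\Big(6+\frac{8K}N\Big)\sigma_t^2\Big).$$
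*If the loss is $G$-Lipschitz, the right-hand side is at most $12\kappa G^2\sum_{t<T}\eta_t^2$.*

*Remark* 3.5 (Novelty). Zeng and Lei (2025) couple two runs of D-SGD and control the difference of their disagreements, which they call the neighboring consensus error. If the second run is centralized, this difference is the consensus error itself. Moreover, monotonicity lets us evaluate the dissimilarity of the local gradients at $u^t$ rather than at the D-SGD iterates. The iterates adapt to the allocation of the examples, but $u^t$ is a symmetric function of $S$, so the allocation is still uniformly random given $u^t$. For Lipschitz losses and a constant step size, the time-averaged consensus error $\frac1m\sum_k\mathbb E\|\theta_k^t-\bar\theta^t\|^2$ is therefore $O(\kappa\eta^2G^2/\gamma)$. The usual bound is $O(\eta^2G^2/\gamma^2)$.

## 4. Convex and Smooth Problems

We first apply Theorem 3.4 to losses with $L$-Lipschitz gradients. The proof is in Section B.

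**Theorem 4.1** (Optimization error). *Let the loss be $L$-smooth, let $\Gamma=\sqrt{\kappa/\gamma}$ and let $\eta_t=\eta\le1/(10L\Gamma)$. For any $\theta$ with $\|\theta\|\le D$, possibly depending on $S$,*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E[R_S(\bar\theta^t)-R_S(\theta)]\le\frac{2D^2}{\eta T}+\big(2L\eta+96L^2\Gamma^2\eta^2\big)\mathbb E[R_S(\theta)].$$

*Remark* 4.2 (Comparison). Up to constants, Theorem 4.6 of Zeng and Lei (2025) is this statement with $1/\gamma$ in place of $\Gamma$, and we always have $\Gamma\le\sqrt2/\gamma$. If $R_S(\theta)=0$ and $n\gtrsim K/m$, we get the rate $LD^2/(\sqrt\gamma\,T)$. For local objectives that are not identical, the bounds of Koloskova et al. (2020) and Takezawa et al. (2026) contain $LD^2/(\gamma T)$, even with no noise and no dissimilarity at the optimum. Those bounds concern the variant that averages after the gradient step, and they have finer noise terms than ours.

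## 5. Convex and Nonsmooth Problems

### 5.1. Convergence Analysis

**Theorem 5.1** (Optimization error). *Let the loss be $G$-Lipschitz, let $\eta_t=\eta$ and let $\Lambda=\chi\sqrt\kappa$. For any $\theta$ with $\|\theta\|\le D$, possibly depending on $S$,*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E[R_S(\bar\theta^t)-R_S(\theta)]\le\frac{D^2}{2\eta T}+9\Lambda G^2\eta.\tag{5.1}$$
*For $\eta=D/(4G\sqrt{\Lambda T})$, this is at most $5GD\sqrt{\Lambda/T}$. Moreover, $\Lambda\le\gamma^{-1/2}+\gamma^{-1}n^{-1/2}$.*

The next statement identifies the corresponding factor without the i.i.d. assumption. The proofs are in Sections C.1 and C.3.

**Proposition 5.2** (Arbitrary allocation). *For every fixed dataset, Eq. (5.1) holds with $3\chi^2$ in place of $9\Lambda$. Conversely, for every $\eta$ and $T\ge4N\gamma^{-4}$, there are a $G$-Lipschitz loss and a dataset for which $0$ minimizes $R_S$ and*
$$\mathbb E\Big[R_S\Big(\frac1T\sum_{t<T}\bar\theta^t\Big)\Big]-R_S(0)\ge\frac{G^2\eta}{16}(\chi^2-65\chi).$$

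### 5.2. Lower Bounds

Our main lower bound shows that the factor $\chi$ remains for arbitrarily large local datasets and for decaying step sizes. Let $\operatorname{diam}$ be the diameter of the graph of $W$, and put
$$t_0=\lceil n\log(4N)\rceil+2\operatorname{diam}.$$

**Theorem 5.3** (Lower bound on every network). *Let $T\ge(\gamma\chi)^{-2}$, let $\eta_0\ge\dots\ge\eta_{T-1}>0$, and let $(p_0,\dots,p_T)$ be a probability vector. Put*
$$\hat\theta=\sum_{t=0}^Tp_t\bar\theta^t,\qquad H=\sum_{t=0}^Tp_t\sum_{t_0\le s<t}\eta_s.$$
*There is a $(G,D)$-problem with $\ell(\theta^*;z)=0$ for all $z$ such that, for every choice of subgradients,*
$$\mathbb E[R_S(\hat\theta)]\gtrsim\frac{\chi G^2H}T+\min\Big\{\frac{D^2}H,\frac{GD}{\sqrt{t_0}}\Big\}.\tag{5.2}$$

Let $\epsilon_T$ be the supremum of $\mathbb E[R_S(\hat\theta)-R_S(\theta^*)]$ over $(G,D)$-problems, minimized over non-increasing schedules and weights $p$.

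**Corollary 5.4** (Square-root law). *If $T\ge\max\{\chi t_0,(\gamma\chi)^{-2}\}$, then*
$$GD\sqrt{\chi/T}\lesssim\epsilon_T\lesssim\kappa^{1/4}GD\sqrt{\chi/T}.$$
*If in addition $n\gtrsim K/m$, then $\epsilon_T\asymp GD\sqrt{\chi/T}$. On a vertex-transitive network, this is $GD\,\gamma^{-1/4}T^{-1/2}$.*

Both statements are proved in Section C.2. By Jensen's inequality, the lower bound also holds for the average error of the local models $\sum_tp_t\theta_k^t$. The condition $T\ge\chi t_0$ corresponds to errors below $GD/\sqrt{t_0}$. For $n\ge\operatorname{diam}$, this is the statistical accuracy of a single agent up to a logarithm, so the corollary covers essentially the range in which collaboration is needed.

*Remark* 5.5 (Idea of the proof). The proof has two parts.

First, we show that i.i.d. agents can simulate any heterogeneous instance whose local objectives share a minimizer at the initial point. For $t_0$ rounds, they spread a description of the allocation through very small coordinates of their models. They then enter a block of coordinates in which the loss of each example is the objective assigned to its owner.

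Second, we construct such an instance. Its subgradient steps carry the averaged model a distance of order $\rho=(\sum_t\eta_t^2)^{1/2}$ from the common minimizer. The local zero sets diverge at an angle of order $\chi/\sqrt T$, which is too small for gossip to pull the model back within $T$ rounds. The error is then of order $\chi\rho/\sqrt T$.

For small $n$ there is a second obstruction, measured by
$$\nu=\frac1m\sum_k\sqrt{((Q^+)^2)_{kk}/n}.$$

**Theorem 5.6** (Small local datasets). *Let $\eta_t=\eta$, let $T\ge4\max\{t_0,N\gamma^{-4}\}$ and let $\hat\theta=\frac1T\sum_{t<T}\bar\theta^t$. There is a $(G,D)$-problem with*
$$\mathbb E[R_S(\hat\theta)-R_S(\theta^*)]\gtrsim(\chi+\nu)G^2\eta+\min\Big\{\frac{D^2}{\eta T},\frac{GD}{\sqrt{t_0}}\Big\}.$$

*Remark* 5.7 (Illustration). For $W_\gamma=(1-\gamma)I+\gamma\mathbf 1\mathbf 1^\top/m$ with $\gamma\le1/2$, we have $\chi+\nu\asymp\gamma^{-1/2}+\gamma^{-1}n^{-1/2}$. Hence Theorem 5.1 has the best possible dependence on $(\gamma,n)$. On the ring, the nonzero eigenvalues of $Q$ are of order $(j/m)^2$ for $1\le j\le m/2$, so $K\asymp m^2$ and $\nu\asymp m^{3/2}n^{-1/2}$. On tori of dimension two and three, $K\asymp m\log m$ and $K\asymp m$. Table 1 collects the consequences.

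**Table 1.** Order of the network factor for small $\epsilon$. Rings and tori carry the lazy simple random walk. "All" means all non-increasing schedules and output weights. "Constant" means constant step sizes with uniform averaging.

| Network | Classical bound | I.I.D. data | Schedules with a matching lower bound |
|---|---|---|---|
| Any $W$, $n\gtrsim K/m$ | $\gamma^{-1}$ | $\chi$ | All |
| Ring, $n\ge m$ | $m^2$ | $m$ | All |
| Ring, $n<m$ | $m^2$ | $m^{3/2}n^{-1/2}$ | Constant |
| 2D torus, $n\ge\log m$ | $m$ | $m^{1/2}$ | All |
| 3D torus, any $n$ | $m^{2/3}$ | $m^{1/3}$ | All |
| Worst $W$ with gap $\gamma\le1/2$ | $\gamma^{-1}$ | $\gamma^{-1/2}+\gamma^{-1}n^{-1/2}$ | Constant |

*Remark* 5.8 (Comparison). Theorem 5.5 of Zeng and Lei (2025) states a network factor of order $1+\gamma^{-3/2}m^{-1/2}$, which would mean that adding agents at a fixed gap removes the network error. This cannot hold in general. For $W_\gamma$ with $m\ge\gamma^{-3}$, that factor is bounded, while Theorem 5.3 forces order $\gamma^{-1/2}$. The $m^{-1/2}$ comes from the comparison of norms after their Eq. (C.24), which the argument needs in the opposite direction. Removing it does not change the rate in their Remark 5.7.

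### 5.3. Excess Risk Analysis

Theorem 3.4 also transfers the generalization of the centralized trajectory to D-SGD. The proof is in Section C.4.

**Corollary 5.9** (Excess risk). *For a $(G,D)$-problem, $\eta_t=\eta$ and $\hat\theta=\frac1T\sum_{t<T}\bar\theta^t$,*
$$\mathbb E[R(\hat\theta)]-R(\theta^*)\le\frac{D^2}{2\eta T}+\frac{4G^2\eta T}N+6G^2\eta\sqrt{\kappa T}.$$
*If $T\ge N^2+NK$ and $\eta=D\sqrt N/(GT)$, this is at most $11GD/\sqrt N$.*

Zeng and Lei (2025) reach this rate with $T\asymp N^2/\gamma^2$. On a ring, the number of rounds drops from $m^6n^2$ to $m^2n^2+m^3n$.

## 6. Conclusions

For convex Lipschitz losses and $n\gtrsim K/m$, i.i.d. data reduce the network factor of D-SGD from $\chi^2$ to $\chi$, and no non-increasing schedule reduces it further.

Three questions remain open. When $n\ll K/m$, our bounds match on rings and in the worst case over networks, but not on every network. We have no matching lower bound for smooth losses. Finally, the instance in Theorem 5.3 has a very large dimension, and we do not know how small it can be made.

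## References

- I. Amir, T. Koren and R. Livni. SGD generalizes better than GD (and regularization doesn't help). COLT, 2021.
- I. Amir, R. Livni and N. Srebro. Thinking outside the ball: Optimal learning with gradient descent for generalized linear stochastic convex optimization. NeurIPS, 2022.
- R. Bassily, V. Feldman, C. Guzmán and K. Talwar. Stability of stochastic gradient descent on nonsmooth convex losses. NeurIPS, 2020.
- J. Duchi, A. Agarwal and M. Wainwright. Dual averaging for distributed optimization. IEEE Trans. Automatic Control, 2012.
- V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. NeurIPS, 2016.
- A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi and S. Stich. A unified theory of decentralized SGD with changing topology and local updates. ICML, 2020.
- B. Le Bars, A. Bellet, M. Tommasi, K. Scaman and G. Neglia. Improved stability and generalization guarantees of the decentralized SGD algorithm. ICML, 2024.
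- R. Livni. The sample complexity of gradient descent in stochastic convex optimization. NeurIPS, 2024.
- A. Nedić, A. Olshevsky and M. Rabbat. Network topology and communication-computation tradeoffs in decentralized optimization. Proc. IEEE, 2018.
- A. Nedić and A. Ozdaglar. Distributed subgradient methods for multi-agent optimization. IEEE Trans. Automatic Control, 2009.
- G. Neglia, C. Xu, D. Towsley and G. Calbi. Decentralized gradient methods: Does topology matter? AISTATS, 2020.
- A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- A. Olshevsky. Asymptotic network independence and step-size for a distributed subgradient method. JMLR, 2022.
- D. Richards and P. Rebeschini. Optimal statistical rates for decentralised non-parametric regression with linear speed-up. NeurIPS, 2019.
- D. Richards and P. Rebeschini. Graph-dependent implicit regularisation for distributed stochastic subgradient descent. JMLR, 2020.
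- K. Scaman, F. Bach, S. Bubeck, Y. T. Lee and L. Massoulié. Optimal algorithms for non-smooth distributed optimization in networks. NeurIPS, 2018.
- M. Schliserman, U. Sherman and T. Koren. The dimension strikes back with gradients. arXiv:2401.12058, 2024.
- Y. Takezawa, A. Koloskova and S. Stich. Improved convergence analysis of topology dependence in decentralized SGD. arXiv:2606.09154, 2026.
- S. Vansover-Hager, T. Koren and R. Livni. Rapid overfitting of multi-pass stochastic gradient descent in stochastic convex optimization. arXiv:2505.08306, 2025.
- T. Vogels, H. Hendrikx and M. Jaggi. Beyond spectral gap: The role of the topology in decentralized learning. NeurIPS, 2022.
- J. Wang, Z. Wen, P. Luo, D. Li and T. Sun. Stability and generalization for decentralized Markov SGD. arXiv:2605.01701, 2026.
- H. Wu, C. Yin, Y. Dai and L. Wang. Optimal last-iterate rates for the projected decentralized stochastic subgradient method. arXiv:2611.11992, 2026.
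- M. Yamashita and T. Kameda. Computing on anonymous networks, Part I. IEEE Trans. Parallel and Distributed Systems, 1996.
- S. Zeng and Y. Lei. Stability and generalization analysis of decentralized SGD: Sharper bounds beyond Lipschitzness and smoothness. ICML, 2025.

## A. Proofs on Stability and Consensus

*Proof of Lemma 3.3.* For $X$ with $\bar x=0$, we have $\gamma\|X\|_m^2\le\mathcal E(X)\le\|X\|_m^2$. We also have $\operatorname{dev}(X)\le\|X\|_m$, with equality if all rows have the same norm. This gives $\chi\le\gamma^{-1/2}$, and the choice $X=I-\mathbf 1\mathbf 1^\top/m$ gives $\chi\ge1$.

If $W$ is vertex-transitive, let $X$ be the orthogonal projector onto the $\gamma$-eigenspace of $Q$. It commutes with the automorphisms of $W$, so its rows have the same norm. Since $\mathcal E(X)=\gamma\|X\|_m^2$, we get $\chi=\gamma^{-1/2}$. Finally, $K\le m/\gamma$. ∎

**Lemma A.1** (One step). *For all $X,Y$ and $\eta>0$,*
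$$\|WX-\eta Y\|_m^2\le\|X\|_m^2-\tfrac12\mathcal E(X)-2\eta\langle X,Y\rangle_m+3\eta^2\|Y\|_m^2.$$

*Proof.* The left-hand side equals $\|X\|_m^2-2\mathcal E(X)-2\eta\langle X,Y\rangle_m+\|QX+\eta Y\|_m^2$. The last term is at most $\frac32\|QX\|_m^2+3\eta^2\|Y\|_m^2$, and $Q^2\preceq Q$. ∎

The next lemma follows from the usual covariance formula for sampling without replacement.

**Lemma A.2** (Random allocation). *Let $h^t$ have rows $h_k^t=\nabla R_{S_k}(u^t)-\nabla R_S(u^t)$. Then $\mathbb E\langle h^t,Q^+h^t\rangle_m\le2K\sigma_t^2/N$.*

*Proof.* Permuting the $N$ examples uniformly at random changes neither the law of $S$ nor the point $u^t$. We may therefore fix the examples and average over the permutation.

The $N$ vectors $\nabla\ell(u^t;z)-\nabla R_S(u^t)$ sum to zero. Let $v$ be their mean squared norm, so that $\mathbb E[v]\le\sigma_t^2$. The vectors in two distinct positions have expected inner product $-v/(N-1)$. Hence
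$$\mathbb E_{\rm perm}\langle h_k^t,h_l^t\rangle=\frac v{N-1}(m\delta_{kl}-1).$$
Since $Q^+\mathbf 1=0$, we get $\mathbb E_{\rm perm}\langle h^t,Q^+h^t\rangle_m=vK/(N-1)\le2vK/N$. ∎

*Proof of Theorem 3.4.* Let $X^t$ have rows $\theta_k^t-u^t$, and let $Y^t$ have rows $\nabla\ell(\theta_k^t;z_k^t)-\nabla R_S(u^t)$. Then
$$X^0=0,\qquad X^{t+1}=WX^t-\eta_tY^t,\qquad\mathcal E(X^t)=\mathcal E(\Theta^t),\qquad\mathbb E\|Y^t\|_m^2\le2\tau_t^2+2\sigma_t^2.$$
Let $\mathbb E_t$ denote expectation given $S$ and the rounds before $t$. By the monotonicity of subgradients,
$$\mathbb E_t\langle X^t,Y^t\rangle_m=\frac1m\sum_k\big\langle\theta_k^t-u^t,\nabla R_{S_k}(\theta_k^t)-\nabla R_{S_k}(u^t)\big\rangle+\langle X^t,h^t\rangle_m\ge\langle X^t,h^t\rangle_m.$$
The rows of $h^t$ sum to zero, so $h^t=QQ^+h^t$. The Cauchy–Schwarz inequality for the form $\mathcal E$ then gives
$$-2\eta_t\langle X^t,h^t\rangle_m\le\tfrac14\mathcal E(X^t)+4\eta_t^2\langle h^t,Q^+h^t\rangle_m.$$
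By Lemmas A.1 and A.2,
$$\mathbb E\|X^{t+1}\|_m^2\le\mathbb E\|X^t\|_m^2-\tfrac14\mathbb E[\mathcal E(\Theta^t)]+\eta_t^2\big(6\tau_t^2+6\sigma_t^2+8K\sigma_t^2/N\big).$$
Summing over $t$ proves the theorem. ∎

We record one more consequence of Lemma A.1. Fix $S$, a constant step size and $\theta$ with $\|\theta\|\le D$. Write $\mathbb E_A$ for expectation over the draws of the algorithm, and let $g^t$ have rows $\nabla\ell(\theta_k^t;z_k^t)$. Apply the lemma to the rows $\theta_k^t-\theta$, use convexity and sum over $t$. This gives
$$\frac1T\sum_{t<T}\mathbb E_A\Big[\frac1m\sum_kR_{S_k}(\theta_k^t)-R_S(\theta)+\frac{\mathcal E(\Theta^t)}{4\eta}\Big]\le\frac{D^2}{2\eta T}+\frac{3\eta}{2T}\sum_{t<T}\mathbb E_A\|g^t\|_m^2.\tag{A.1}$$

## B. Proofs for Convex and Smooth Problems

*Proof of Theorem 4.1.* A nonnegative $L$-smooth loss satisfies $\|\nabla\ell\|^2\le2L\ell$. Insert this in Eq. (A.1), use $3L\eta\le1/2$, rearrange, and take the expectation over $S$. We obtain
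$$\frac1T\sum_{t<T}\mathbb E\Big[\frac1m\sum_kR_{S_k}(\theta_k^t)\Big]\le B:=2\mathbb E[R_S(\theta)]+\frac{D^2}{\eta T}.$$
The same argument with all rows equal to $u^t-\theta$ gives $\frac1T\sum_{t<T}\mathbb E[R_S(u^t)]\le B$. Thus the time averages of $\tau_t^2$ and $\sigma_t^2$ are at most $2LB$. By Theorem 3.4,
$$\frac1{mT}\sum_{t<T}\sum_k\mathbb E\|\theta_k^t-\bar\theta^t\|^2\le\frac1{\gamma T}\sum_{t<T}\mathbb E[\mathcal E(\Theta^t)]\le96\Gamma^2\eta^2LB.$$
Convexity and smoothness give
$$\langle\bar\theta^t-\theta,\nabla R_{S_k}(\theta_k^t)\rangle\ge R_{S_k}(\bar\theta^t)-R_{S_k}(\theta)-\tfrac L2\|\theta_k^t-\bar\theta^t\|^2.$$
Expand $\|\bar\theta^{t+1}-\theta\|^2=\|\bar\theta^t-\theta-\eta\bar g^t\|^2$ and sum over $t$ to get
$$\frac1T\sum_{t<T}\mathbb E[R_S(\bar\theta^t)-R_S(\theta)]\le\frac{D^2}{2\eta T}+\big(L\eta+48L^2\Gamma^2\eta^2\big)B.$$
The coefficient of $B$ is less than one, and the claim follows. ∎

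## C. Proofs for Convex and Nonsmooth Problems

### C.1. Proofs on Convergence Analysis

*Proof of Theorem 5.1.* By Lipschitz continuity and the definition of $\chi$,
$$R_S(\bar\theta^t)\le\frac1m\sum_kR_{S_k}(\theta_k^t)+G\chi\sqrt{\mathcal E(\Theta^t)}.\tag{C.1}$$
Theorem 3.4 and Jensen's inequality give $\frac1T\sum_{t<T}\mathbb E\sqrt{\mathcal E(\Theta^t)}\le\sqrt{48\kappa}\,G\eta$. By Eq. (A.1), the optimization error is at most
$$\frac{D^2}{2\eta T}+\frac32G^2\eta+7\Lambda G^2\eta.$$
Lemma 3.3 gives $1\le\Lambda\le\gamma^{-1/2}+\gamma^{-1}n^{-1/2}$, which completes the proof. ∎

The upper bound in Proposition 5.2 follows from Eqs. (A.1) and (C.1), together with $G\chi\sqrt{\mathcal E}\le\mathcal E/(4\eta)+\chi^2G^2\eta$.

### C.2. Proofs on the Lower Bound for Every Network

Multiplying a loss by $c$ has the same effect on the iterates as multiplying all step sizes by $c$. It therefore suffices to construct losses whose Lipschitz constant is a universal number.

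The first lemma turns a heterogeneous instance into an i.i.d. one. The records in its proof are a version of the views used in anonymous distributed computing (Yamashita and Kameda, 1996).

**Lemma C.1** (Simulation). *Let $f_1,\dots,f_m$ be nonnegative, convex and $2$-Lipschitz, with $f_k(0)=0$. Suppose that $\xi^0=0$ and that, for $t<T$,*
$$\xi^{t+1}=W\xi^t-\eta_t\phi^t,\qquad\phi_k^t\in\partial f_k(\xi_k^t),$$
*where $\phi^t=0$ for $t<t_0$. For every $D>0$ there is a $(3,D)$-problem with $\ell(\theta^*;\cdot)=0$ such that, with probability at least $1/2$ and for every choice of subgradients,*
$$R_S\Big(\sum_tp_t\bar\theta^t\Big)\ge\frac1m\sum_kf_k\Big(\sum_tp_t\bar\xi^t\Big).$$

*Proof.* We may assume $T>t_0$. Let $t_1=\lceil n\log(4N)\rceil\ge3$, and let $\mathbb P$ be uniform on $[M]$ with $M=2N^2$.

Call an array $(z_k^t)_{k\in[m],\,t<T}$ with entries in $[M]$ *good* if the sets $B_k=\{z_k^t:t<t_1\}$ are disjoint and $z_k^t\in B_k$ for all $k$ and $t$. Two training examples coincide with probability at most $1/4$. Some example is not drawn in the first $t_1$ rounds with probability at most $Ne^{-t_1/n}\le1/4$. So with probability at least $1/2$, the array drawn by D-SGD is good and $B_k=S_k$ for all $k$.

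**Step 1: Records.** Fix $\mu>0$ with $\mu D\le1/2$ and $\mu\max_t\eta_t<1$. For every good array, define vectors $q_k^t$ and *records* $r_k^t$ by $q_k^0=0$ and
$$r_k^t=(t,z_k^t,q_k^t),\qquad q_k^{t+1}=\sum_lW_{kl}q_l^t-\eta_t\mu q_k^t-\eta_te[r_k^t].\tag{C.2}$$
Here the $e[r]$ are orthonormal vectors, one for each distinct record arising from some good array. This is a valid induction on $t$, because $q_k^t$ involves only records of rounds before $t$. There are finitely many records.

The component of $q_k^t$ on the records of round $t-1$ is $-\eta_{t-1}e[r_k^{t-1}]$. Its component on those of round $t-2$ is
$$-\eta_{t-2}\Big(\sum_lW_{kl}e[r_l^{t-2}]-\eta_{t-1}\mu\,e[r_k^{t-2}]\Big).$$
In a good array, different agents have different records. Hence, from $r_k^t$ alone and without knowing $k$ or the array, one can read off all earlier records of that agent and the set $\{(r_l^{t-2},W_{kl}):W_{kl}>0\}$.

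Iterating this, any record of a round $t\ge t_0=t_1+2\operatorname{diam}$ determines the set $\{r_l^{t_1}:l\in[m]\}$. Each $r_l^{t_1}$ determines $B_l$. Through $r_l^2$, it also determines the pairs $(z_{l'}^0,W_{ll'})$ with $W_{ll'}>0$. The record thus determines the unordered family $\{B_1,\dots,B_m\}$ and the weight between any two of its members.

Let $\Pi$ be the set of $m$-tuples of disjoint subsets of $[M]$, with a fixed total order. For a good array, let $\pi\in\Pi$ be the first ordering of $\{B_1,\dots,B_m\}$ in which the weight between $\pi_i$ and $\pi_j$ is $W_{ij}$ for all $i,j$. Such an ordering exists, since $(B_1,\dots,B_m)$ is one. Define $j(k)$ by $B_k=\pi_{j(k)}$. Then $j$ is a permutation and
$$W_{j(k)j(l)}=W_{kl}.\tag{C.3}$$
For $t\ge t_0$, the record $r_k^t$ determines $\pi$. It also determines $j(k)$, because $z_k^t\in\pi_{j(k)}$.

**Step 2: The loss.** Write $\theta=(a,y,\omega)$, where $a\in\mathbb R$, $y$ lies in the span of the $e[r]$, and $\omega=(\omega_\pi)_{\pi\in\Pi}$ has one block for each tuple. Define
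$$F(\omega;z)=\max_{(\pi,j):\,z\in\pi_j}f_j(\omega_\pi),\qquad\Psi(\theta;z)=F(\omega;z)+\frac\mu2\big((a-D)^2+\|y\|^2\big).$$
The function $F(\cdot;z)$ is nonnegative, convex and $2$-Lipschitz, and it vanishes at $0$. Let $a_0=0$ and $a_{t+1}=a_t+\eta_t\mu(D-a_t)$. This sequence increases strictly and stays below $D$.

Consider a record $r=(t,z,q)$. If $t<t_0$, put $\omega_r=\phi_r=0$. Otherwise $r$ determines $\pi$ and an index $j$. In that case, let $\omega_r$ and $\phi_r$ equal $\xi_j^t$ and $\phi_j^t$ in block $\pi$ and zero elsewhere, and note that the pair $(\pi,j)$ attains the maximum in $F(\omega_r;z)$. In both cases $\phi_r\in\partial F(\omega_r;z)$.

For a small $\varepsilon>0$, put
$$\theta_r=(a_t,\ \varepsilon q,\ \omega_r),\qquad g_r=\big(\mu(a_t-D),\ \varepsilon\mu q+\varepsilon e[r],\ \phi_r\big),$$
$$A_r(\theta)=\Psi(\theta_r;z)+\langle g_r,\theta-\theta_r\rangle.$$
Finally, let
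$$\ell(\theta;z)=\max\Big\{F(\omega;z),\ \max_rA_r(\theta)\Big\},$$
where $r$ ranges over the records with example $z$. This loss is nonnegative and convex, and it is $3$-Lipschitz for small $\varepsilon$.

**Step 3: Gradients.** For $r=(t,z,q)$ we have $\langle e[r],q\rangle=0$. Hence, for all $\theta$,
$$A_r(\theta)\le\Psi(\theta;z)-\frac\mu2\big((a-a_t)^2+\|y-\varepsilon q\|^2\big)+\varepsilon\langle e[r],y\rangle.\tag{C.4}$$
At $\theta^*=(D,0,0)$ this gives $A_r(\theta^*)\le0$, so $\ell(\theta^*;z)=0$ for all $z$.

Let $r'=(t',z,q')$ be a different record with the same example. Eq. (C.4) gives $A_r(\theta_{r'})<\Psi(\theta_{r'};z)=A_{r'}(\theta_{r'})$ in each of the two possible cases.

1. If $t'=t$, then $q'\ne q$ and $\langle e[r],q'\rangle=0$.
2. If $t'\ne t$, then $(a_{t'}-a_t)^2$ is positive and independent of $\varepsilon$, while the last term in Eq. (C.4) is $O(\varepsilon^2)$. One small $\varepsilon$ works for all of the finitely many pairs.

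Also $F(\omega_{r'};z)<\Psi(\theta_{r'};z)$, because $a_{t'}<D$. Thus $\ell(\cdot;z)$ coincides with $A_{r'}$ near $\theta_{r'}$, and its only subgradient there is $g_{r'}$.

**Step 4: The trajectory.** On a good array, Step 3 and Eqs. (C.2) and (C.3) show by induction that for all $t\le T$,
$$\theta_k^t=\big(a_t,\ \varepsilon q_k^t,\ \xi_{j(k)}^t\text{ in block }\pi\text{ and zero elsewhere}\big).$$
Block $\pi$ of $\sum_tp_t\bar\theta^t$ is therefore $\sum_tp_t\bar\xi^t$. For $z\in S_k=\pi_{j(k)}$, we have $\ell(\theta;z)\ge f_{j(k)}(\omega_\pi)$. Averaging over $S$ proves the lemma. ∎

The second lemma supplies the heterogeneous instance. The first term of its objectives is the source of instability used by Bassily et al. (2020).

**Lemma C.2** (Diverging zero sets). *Let $T\ge(\gamma\chi)^{-2}$ and $1\le J\le T$, and let $\eta_0\ge\dots\ge\eta_{J-1}>0$. There are nonnegative, convex, $2$-Lipschitz functions $f_k$ with $f_k(0)=0$, and a trajectory $\xi^0=0$, $\xi^{t+1}=W\xi^t-\eta_t\phi^t$ with $\phi_k^t\in\partial f_k(\xi_k^t)$, such that for all $p_1,\dots,p_J\ge0$,*
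$$\frac1m\sum_kf_k\Big(\sum_{t=1}^Jp_t\bar\xi^t\Big)\ge\frac\chi{1344\,T}\sum_{t=1}^Jp_t\sum_{s<t}\eta_s.$$

*Proof.* **Step 1: A bounded configuration.** Choose $Y$ with $\bar y=0$, $\mathcal E(Y)\le1$ and $\operatorname{dev}(Y)=\chi$. Let $y_k'$ be the projection of $y_k$ onto the ball of radius $\sqrt T$. Since $(r-\sqrt T)_+\le r^2/(4\sqrt T)$ and $\|Y\|_m^2\le1/\gamma$,
$$\frac1m\sum_k\|y_k-y_k'\|\le\frac1{4\gamma\sqrt T}\le\frac\chi4.$$
Let $c$ be a minimizer of $\sum_k\|y_k'-c\|$ over the whole space. It can be taken in the ball. Let $V$ have rows $v_k=y_k'-c$. The projection is nonexpansive, and $\frac1m\sum_k\|y_k-c\|\ge\max\{\|c\|,\chi-\|c\|\}\ge\chi/2$. Hence
$$\mathcal E(V)\le1,\qquad\|v_k\|\le2\sqrt T,\qquad\frac1m\sum_k\|v_k\|\ge\frac\chi4.$$
The optimality of $c$ provides vectors $d_k$ with $\|d_k\|\le1$, $\langle d_k,v_k\rangle=\|v_k\|$ and $\sum_kd_k=0$.

**Step 2: Objectives and trajectory.** Put $\beta=1/(14\sqrt T)$ and $b_k=\beta\|v_k\|\le1/7$. For $\xi=(x,w)$ with $x=(x(0),\dots,x(J-1))$, let
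$$f_k(x,w)=\max\{0,-x(0),\dots,-x(J-1)\}+\big(b_k\|x\|-\langle d_k,w\rangle\big)_+.$$
All subgradients have squared norm at most $(8/7)^2+1\le7/3$. Since $\sum_kd_k=0$,
$$\frac1m\sum_kf_k(x,w)\ge\frac{\beta\chi}4\|x\|\qquad\text{for all }x,w.\tag{C.5}$$
Let $\iota_k^t$ be $1$ if $b_k\|x_k^t\|>\langle d_k,w_k^t\rangle$ and $0$ otherwise. Starting from zero, and with $0/0=0$, define
$$x_k^{t+1}=\sum_lW_{kl}x_l^t+\eta_te_t-\eta_t\iota_k^tb_k\frac{x_k^t}{\|x_k^t\|},\qquad w_k^{t+1}=\sum_lW_{kl}w_l^t+\eta_t\iota_k^td_k.$$

We claim that for $t\ge1$, the vector $x_k^t$ is nonnegative, vanishes from coordinate $t$ on, and has $x_k^t(t-1)=\eta_{t-1}$. This is clear for $t=1$. If it holds at time $t$, then $\|x_k^t\|\ge\eta_{t-1}\ge\eta_t$. The coefficient of $x_k^t$ in the update is then at least $W_{kk}-b_k>0$, which gives the claim at time $t+1$.

It follows that $-e_t$ is a subgradient of the first term of $f_k$ at $x_k^t$ for every $t<J$. So the trajectory has the required form.

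**Step 3: The pull toward the origin is small.** Let $h^t=\sum_{s<t}\eta_se_s$ and $\rho_t=\|h^t\|$. Convexity gives $\langle\xi_k^s,\phi_k^s\rangle\ge f_k(\xi_k^s)\ge0$. Summing Lemma A.1 over $s<t$ and keeping only the $w$-coordinates on the left, we get
$$\|w^t\|_m^2+\frac12\sum_{s<t}\mathcal E(w^s)\le7\rho_t^2.$$
The update of $w$ gives $\eta_s\iota_k^sb_k=\beta\langle v_k,(w^{s+1}-Ww^s)_k\rangle$. Therefore
$$\begin{aligned}\|\bar x^t-h^t\|&\le\sum_{s<t}\frac1m\sum_k\eta_s\iota_k^sb_k=\beta\Big(\langle V,w^t\rangle_m+\sum_{s<t}\langle V,Qw^s\rangle_m\Big)\\&\le\beta\Big(2\sqrt T\,\|w^t\|_m+\sum_{s<t}\sqrt{\mathcal E(w^s)}\Big)\le\beta\sqrt{6T}\,\sqrt7\,\rho_t\le\frac{\rho_t}2.\end{aligned}\tag{C.6}$$

**Step 4: Weighted averages.** Let $\hat x=\sum_tp_t\bar x^t$ and $c_0=1-1/\sqrt2$. For each power of two $r\le J$, let $P_r$ be the sum of the $p_t$ with $r\le t<2r$. For these $t$, the monotonicity of the step sizes gives $\rho_t\le\sqrt2\rho_r$. Using $\langle h^t,h^r\rangle=\rho_r^2$ and Eq. (C.6), we obtain
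$$\langle\bar x^t,h^r/\rho_r\rangle\ge c_0\rho_r,\qquad\sum_{s<t}\eta_s\le\sqrt t\,\rho_t\le2\sqrt r\,\rho_r.$$
All $\bar x^t$ and $h^r$ are nonnegative, so $\|\hat x\|\ge c_0P_r\rho_r$ for every $r$. Summing over the powers of two,
$$\sum_tp_t\sum_{s<t}\eta_s\le\frac{2\|\hat x\|}{c_0}\sum_r\sqrt r\le\frac{2\sqrt T}{c_0^2}\|\hat x\|\le24\sqrt T\,\|\hat x\|.$$
Combining this with Eq. (C.5) proves the lemma. ∎

The third lemma uses the classical function of Nemirovski and Yudin (1983) to make the first $t_0$ rounds useless.

**Lemma C.3** (Small steps). *In the notation of Theorem 5.3, let $\delta=\min\{D/(4\sqrt{t_0}),D^2/(8H)\}$. There is a $(1,D)$-problem with $\ell(\theta^*;\cdot)=0$ and $R_S(\hat\theta)\ge\delta/2$.*

*Proof.* Choose distinct $c_1,\dots,c_{t_0}\in(\delta,2\delta)$. For every $z$, let
$$\ell(a,b;z)=\max\Big\{0,\ \delta-\frac{2\delta b}D,\ \max_{i\le t_0}(c_i-a_i)\Big\}.$$
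This loss is $1$-Lipschitz. It vanishes at the point with all $a_i=2\delta$ and $b=D/2$, whose norm is at most $D$. It does not depend on $z$, so all agents have the same iterates.

As long as $b=0$ and some $a_i$ is zero, only pieces of the form $c_i-a_i$ are active, and at most one active piece has $a_i=0$. Such a round leaves $b$ at zero and makes at most one new coordinate nonzero. Hence $b^t=0$ for $t\le t_0$.

In a later round $t$, the coordinate $b$ grows by at most $2\delta\eta_t/D$. The $b$-coordinate of $\hat\theta$ is thus at most $2\delta H/D$, and the loss at $\hat\theta$ is at least $\delta-4\delta^2H/D^2\ge\delta/2$. ∎

*Proof of Theorem 5.3.* Lemma C.3 gives the second term of Eq. (5.2), which suffices if $H=0$. Otherwise $T>t_0$. Apply Lemma C.2 with $J=T-t_0$ to the step sizes $\eta_{t_0},\dots,\eta_{T-1}$, and precede its trajectory by $t_0$ rounds at the origin. This is allowed because $0\in\partial f_k(0)$. Lemma C.1 then gives a $(3,D)$-problem with $\mathbb E[R_S(\hat\theta)]\ge\chi H/(2688\,T)$. Rescale both constructions to Lipschitz constant $G$ and take the one with the larger bound. ∎

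*Proof of Corollary 5.4.* The upper bound follows from Theorem 5.1 and Jensen's inequality. For the lower bound, we have $\chi G^2H/T+D^2/H\ge2GD\sqrt{\chi/T}$. We also have $GD/\sqrt{t_0}\ge GD\sqrt{\chi/T}$, because $T\ge\chi t_0$. Eq. (5.2) gives the claim. ∎

### C.3. Proofs on Small Local Datasets and Arbitrary Allocations

In the next construction, each example has a private block of coordinates that follows the model of its owner. This converts consensus error into training error.

**Lemma C.4.** *Let $S$ consist of $N$ distinct elements of $[M]$, and let $\zeta_z$, $z\in[M]$, be vectors of norm at most one. Let $Z$ have rows $Z_k=\frac1n\sum_{z\in S_k}\zeta_z$, with mean $\bar\zeta$. For $\theta=(w,(x_z)_{z\in[M]})$, consider the convex $4$-Lipschitz function*
$$\ell(\theta;z)=\|w-x_z\|-\langle\zeta_z,w\rangle+\|\bar\zeta\|\,\|w\|.$$
*Then $\min R_S=R_S(0)=0$. If $\eta_t=\eta$, $T\ge4N\gamma^{-4}$ and $\hat\theta=\frac1T\sum_{t<T}\bar\theta^t$, then for every choice of subgradients,*
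$$\mathbb E_A[R_S(\hat\theta)]\ge\eta\big(\operatorname{dev}(Q^+Z)-65\chi\big).$$

This function can be negative. All iterates have norm at most $4\eta T$, so replacing $\ell$ by $(\ell+C)_+$ with $C>16\eta T$ gives a nonnegative loss with the same iterates and the same error relative to $0$. If $0$ minimizes $R_S$ or $R$, it still does after this replacement.

*Proof.* The first claim follows from
$$R_S(\theta)\ge\frac1N\sum_{z\in S}\|w-x_z\|.\tag{C.7}$$
The loss is positively homogeneous, so we may take $\eta=1$. Let $V=Q^+Z$, with rows $v_k$, and let $\varrho=\|V\|_m^2\le\gamma^{-2}$. We may assume $\varrho>0$. Choose a unit vector $e$ with $\bar\zeta=\|\bar\zeta\|e$.

Define a comparator $\Theta^\circ$ as follows. Its row $k$ has $w_k^\circ=v_k+\varrho e$. In every row, the block $x_z$ equals $w_l^\circ$ if $z\in S_l$, and equals $0$ if $z\notin S$. Then $Q\Theta^\circ$ has rows $(Z_k-\bar\zeta,0)$, and
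$$\|\Theta^\circ\|_m^2=(N+1)(\varrho+\varrho^2)\le T.$$
The difference $X^t=\Theta^t-\Theta^\circ$ satisfies $X^{t+1}=WX^t-Y^t$, where $Y^t=g^t+Q\Theta^\circ$ and $\|Y^t\|_m\le5$. Introduce
$$P(\Theta)=\frac1N\sum_k\sum_{z\in S_k}\|w_k-x_{k,z}\|,\qquad U(\Theta)=\frac1m\sum_k\big(\|\bar\zeta\|\,\|w_k\|-\langle\bar\zeta,w_k\rangle\big)\ge0.$$
We have $P(\Theta^\circ)=0$. The inequality $\|v_k+\varrho e\|\le\varrho+\langle v_k,e\rangle+\|v_k\|^2/(2\varrho)$ gives $U(\Theta^\circ)\le1/2$. By convexity,
$$\mathbb E_t\langle X^t,Y^t\rangle_m\ge(P+U)(\Theta^t)-(P+U)(\Theta^\circ)\ge P(\Theta^t)-\tfrac12.$$
Let $\hat\Theta$ and $\hat X$ be the time averages of $\Theta^t$ and $X^t$. Lemma A.1 and Jensen's inequality give
$$\mathbb E_A\big[2P(\hat\Theta)+\tfrac12\mathcal E(\hat X)\big]\le1+1+75.$$
Thus $\mathbb E_A[P(\hat\Theta)]\le39$ and $\mathbb E_A[\operatorname{dev}(\hat X)]\le13\chi$.

Write $(w_k,x_k)$ for the rows of $\hat\Theta$, so that $\hat\theta=(\bar w,\bar x)$. For $z\in S_k$,
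$$v_k=(v_k-w_k+\bar w)+(w_k-x_{k,z})+(x_{k,z}-\bar x_z)+(\bar x_z-\bar w).$$
Up to sign, the first and third terms are blocks of the difference between row $k$ of $\hat X$ and the mean row. Take norms, average over $S$ and use Eq. (C.7) to get
$$\operatorname{dev}(V)\le2\operatorname{dev}(\hat X)+P(\hat\Theta)+R_S(\hat\theta).$$
The claim follows from $26\chi+39\le65\chi$. ∎

*Proof of the lower bound in Proposition 5.2.* Choose $Y$ with $\bar y=0$, $\mathcal E(Y)\le1$ and $\operatorname{dev}(Y)=\chi$. For $z\in S_k$, let $\zeta_z=y_k/\|y_k\|$, with $0/0=0$. Then
$$\chi^2=\langle Z,Y\rangle_m^2\le\langle Z,Q^+Z\rangle_m\le\operatorname{dev}(Q^+Z).$$
Apply Lemma C.4 with step size $G\eta/4$ and multiply the loss by $G/4$. ∎

*Proof of Theorem 5.6.* Here $H\asymp\eta T$ and $T\ge(\gamma\chi)^{-2}$, so Theorem 5.3 gives every term except $\nu G^2\eta$. It remains to obtain that term when $\nu\ge132\chi$.

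Let $\mathbb P$ be uniform on $[M]$ with $M\ge N$. Use the loss of Lemma C.4 with $\zeta_z=e_z$ and with $N^{-1/2}$ as the coefficient of $\|w\|$. Then $R(\theta)\ge(N^{-1/2}-M^{-1/2})\|w\|\ge0$, so we can take $\theta^*=0$.

If the examples are distinct, then $\|\bar\zeta\|=N^{-1/2}$ and the rows of $Z$ are orthogonal with norm $n^{-1/2}$. Hence Lemma C.4 applies with $\operatorname{dev}(Q^+Z)=\nu$. The remaining event has probability at most $N^2/M$, and on it $R_S(\hat\theta)\ge-16\eta T$. For large $M$, we conclude that
$$\mathbb E[R_S(\hat\theta)-R_S(0)]\ge\eta(\nu-66\chi)\ge\eta\nu/2.$$
Rescaling to Lipschitz constant $G$ and taking the worse of the two problems completes the proof. ∎

### C.4. Proofs on Excess Risk Analysis

*Proof of Corollary 5.9.* Let $\hat u=\frac1T\sum_{t<T}u^t$. Theorem 3.4, applied at each time, gives $\mathbb E\|\hat\theta-\hat u\|\le G\eta\sqrt{12\kappa T}$. The standard bound for subgradient descent gives
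$$R_S(\hat u)-R_S(\theta^*)\le\frac{D^2}{2\eta T}+\frac{G^2\eta}2.$$

For the generalization gap of $\hat u$ we follow Bassily et al. (2020). Let $\delta_t$ be the distance by which $u^t$ moves when one example is replaced. The other $N-1$ losses have monotone subgradients, so
$$\delta_{t+1}^2\le\delta_t^2+4G^2\eta^2+4G\eta\delta_t/N.$$
Summing and solving the resulting quadratic inequality gives $\max_{t\le T}\delta_t\le2G\eta\sqrt T+4G\eta T/N$. By the usual exchange of a training example with an independent copy, $\mathbb E[R(\hat u)-R_S(\hat u)]$ is at most $G$ times this bound.

Add the three estimates, using $R(\hat\theta)\le R(\hat u)+G\|\hat\theta-\hat u\|$, $\mathbb E[R_S(\theta^*)]=R(\theta^*)$ and $\frac12+2+\sqrt{12}\le6$. The last statement follows from $N^2+NK=\kappa N^2$. ∎
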